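# Sharp Osgood-type conditions for metric resolvent iterations of convex functions in smooth positively curved spaces and in $L^p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside Hilbert spaces, the metric resolvent of a monotone operator need not be nonexpansive. We determine, in two classes of spaces, how much continuity of the gradient of a convex function compensates for this. Let the gradient have modulus of continuity $rG(1/r)^2$, where $G\ge2$ is nondecreasing and $G(RG(R))\le CG(R)$. Consider a non-Hilbert space of dimension at least three whose norm is smooth and positively curved, with uniform bounds. We prove that the gradient flows of all such functions are unique, and that their iterated metric resolvents converge stably as the step tends to zero, if and only if
$$\int_1^\infty\frac{dR}{R\,G(G(R))}=\infty .$$
Thus a compositional square root of the logarithm is critical. For $G(R^2)\le CG(R)$ we also find the exact condition in $L^p$ spaces of dimension at least three with $1<p<2$. For $p>2$, both properties fail in these spaces for a convex $C^\infty$ function. We give an application to split convex minimization.

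**Keywords:** metric resolvent; gradient flow; doubly nonlinear equation; Osgood condition; exponential formula; split convex minimization.

**2020 MSC:** 47H05, 47J25, 47J35, 34G20, 46B20.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. Given a maximal monotone operator $F:E\to2^{E^*}$, the monotone inclusion problem asks for a zero of $F$. A basic tool for this problem is the metric resolvent
$$K_\lambda=(I+\lambda J^{-1}F)^{-1},\qquad \lambda>0 .$$
When $F=\nabla\Phi$ for a convex function $\Phi$, the point $K_\lambda x$ minimizes $\Phi+\|\cdot-x\|^2/(2\lambda)$. The iteration $x_{k+1}=K_\lambda x_k$ is then the implicit Euler scheme for the gradient flow
$$x'(t)=-J^{-1}\nabla\Phi(x(t)),\qquad x(0)=x_0. \tag{1.1}$$
In Hilbert spaces the following is classical.

**Theorem 1.1** ([4, 8]). *Let $\Phi$ be a convex $C^1$ function on a Hilbert space. Then $K_\lambda$ is nonexpansive, (1.1) has a unique solution, and*
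$$K_{t/n}^{\,n}\,x_n\to x(t)\quad\text{whenever } x_n\to x_0. \tag{1.2}$$

Akutsah, Narain, Abass and Mebawondu [1] set out to carry resolvent methods for split inclusions and split convex minimization over to 2-uniformly convex, uniformly smooth spaces. Among their preliminaries is the assertion that $K_\lambda$ is nonexpansive.

**Remark 1.2.** Metric projections are metric resolvents, and in dimension at least three they are all nonexpansive only in Hilbert spaces [15]. The main theorem of [1] assumes that the constant in $\|x+y\|^2\le\|x\|^2+2\langle Jx,y\rangle+2k^2\|y\|^2$ satisfies $2k^2\le1$. Adding the inequalities for $y$ and $-y$ shows that this forces the parallelogram law. So it remains to find what replaces nonexpansiveness in other spaces.

Equation (1.1) is a doubly nonlinear evolution equation. Existence is well understood under compactness assumptions [2, 5, 6]. Uniqueness results are available when one of the two operators is linear and symmetric [6], and, for rate-independent problems, when the energy is smooth and uniformly convex [11]. The contraction method of [2] does not cover general norms. Ohta and Sturm [13] showed that contraction in normed spaces is governed by a condition different from convexity. The evolution variational inequality fails already for an affine function on a non-Euclidean plane [16, Section 8.4].

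When $J^{-1}$ is Lipschitz one can apply Osgood's criterion [14], which asks that the modulus of continuity $\omega$ of $\nabla\Phi$ satisfy $\int_0dr/\omega(r)=\infty$. This allows $r\log(1/r)$ but no higher power of the logarithm, and it makes no use of convexity.

**Question.** For which moduli of continuity of $\nabla\Phi$ do uniqueness and (1.2) survive outside Hilbert spaces?

We write the modulus as $rG(1/r)^2$, with $G$ admissible in the sense of Definition 2.3. In dimension at least three, our answer has the following features.

1. For every non-Hilbert regular norm (Definition 2.1), the necessary and sufficient condition is $\int^\infty dR/(R\,G(G(R)))=\infty$. Every modulus $r\log^k(1/r)$ is allowed, while no Hölder modulus of exponent less than one is. A borderline case is $G\circ G=\log$.
2. For $L^p$ with $1<p<2$, and for $G$ with $G(R^2)\le CG(R)$, we obtain a different necessary and sufficient condition. The critical power of the logarithm is $1/(p-1)$.
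3. For $L^p$ with $2<p<\infty$, uniqueness and (1.2) fail for a convex $C^\infty$ function with Lipschitz gradient.
4. The positive results in 1 and 2 need no compactness, and they also apply to a forward-backward scheme for split convex min, on bounded time intervals as the steps tend to zero.

Here is why $G$ is composed with itself. We measure the distance between two solutions in a Hilbert norm adapted to the current gradient. If this distance is $1/R$, the norm must be updated about $G(R)$ times per unit time. The total cost of the updates is the variation of the gradient on that time scale, which is about $G(G(R))$. Conversely, a gradient that runs around small three-cusped curves, or similar ones, produces growth at exactly this rate. The pairing of scale-dependent energies with resonant counterexamples goes back to Colombini, De Giorgi and Spagnolo [7] for wave equations.

## 2. Preliminaries

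The letters $C,c$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Solutions of (1.1) are $C^1$ curves. We write
$$D(y,x)=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle .$$
For convex $\Phi$ we have $0\le D(y,x)\le\langle\nabla\Phi(y)-\nabla\Phi(x),y-x\rangle$.

**Definition 2.1.** The space $E$ is *regular* if $H=\frac12\|\cdot\|^2$ is $C^\infty$ on $E^*\setminus\{0\}$, the derivatives $H''$ and $H'''$ are bounded on the unit sphere, and $H''(\xi)[w,w]\ge c\|w\|^2$ for all $\xi\neq0$ and all $w$.

Regular spaces are 2-uniformly convex, 2-uniformly smooth and isomorphic to Hilbert spaces. In these spaces $J^{-1}=\nabla H$.

**Example 2.2.** In finite dimension, the regular norms are those whose unit sphere is smooth and positively curved. An infinite-dimensional example is the dual of $\ell^2$ with the norm $(\|\xi\|_2^4+\|\xi\|_4^4)^{1/4}$.

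**Definition 2.3.** A nondecreasing function $G:(0,\infty)\to[2,\infty)$ is *admissible* if
$$G(RG(R))\le C_0G(R)\qquad(R>0). \tag{2.1}$$
We put $\psi(r)=rG(1/r)$ and $\psi(0)=0$. The class $\mathcal C_G(E)$ consists of the convex differentiable functions $\Phi:E\to\mathbb R$ such that, for some $C$,
$$\|\nabla\Phi(x)-\nabla\Phi(y)\|\le C\,r\,G(1/r)^2,\qquad r=\|x-y\|>0 .$$

**Lemma 2.4.** *Let $G$ be admissible.*

*(i) For every $\varepsilon>0$, we have $G(\lambda R)\le C_\varepsilon\lambda^\varepsilon G(R)$ for all $\lambda\ge1$ and $R>0$. Hence $G(R)=R^{o(1)}$ as $R\to\infty$, and $rG(1/r)^i\le Cr'G(1/r')^i$ for $r\le3r'$ and $i=1,2$.*

*(ii) One can change $G$ by a bounded factor so that every derivative of $s\mapsto\log G(e^s)$ is bounded.*

*Proof.* Induction gives $G(RG(R)^k)\le C_0^kG(R)$. If $G(R)^\varepsilon\ge C_0$, choose $k$ with $G(R)^{k-1}\le\lambda<G(R)^k$ to obtain (i). For the remaining $R$, compare with one fixed $R_1$ satisfying $G(R_1)^\varepsilon\ge C_0$. If there is no such $R_1$, then $G$ is bounded. For (ii), convolve $\log G(e^s)$ with a smooth compactly supported probability density and use (i). ∎

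The change in (ii) does not affect the class $\mathcal C_G$ or any condition on $G$ used below.

**Lemma 2.5.** *If $\Phi\in\mathcal C_G(E)$, then for all $x,y\in E$ and $\rho>0$,*
$$\rho\,\|\nabla\Phi(y)-\nabla\Phi(x)\|\le D(y,x)+C\psi(\rho)^2. \tag{2.2}$$

*Proof.* For every unit vector $v$,
$$0\le D(y-\rho v,x)\le D(y,x)-\rho\langle\nabla\Phi(y)-\nabla\Phi(x),v\rangle+C\psi(\rho)^2 .\qquad∎$$

The next lemma is a form of the extension theorem of Azagra, Le Gruyer and Mudarra [3]. We repeat their argument in our notation.

**Lemma 2.6.** *Let $(z_i,\phi_i,\xi_i)$ be a family in $\mathbb R^3\times\mathbb R\times\mathbb R^3$, and put $D_{ij}=\phi_i-\phi_j-\langle\xi_j,z_i-z_j\rangle$. Suppose that $D_{ij}\ge0$ and $|\xi_i-\xi_j|\le C\psi(\sqrt{D_{ij}})$ for all $i,j$. Then some $\Phi\in\mathcal C_G(\mathbb R^3)$ satisfies $\Phi(z_i)=\phi_i$ and $\nabla\Phi(z_i)=\xi_i$.*

*Proof.* Take $G$ as in Lemma 2.4(ii). Considering $\rho\le\sqrt{D_{ij}}$ and $\rho>\sqrt{D_{ij}}$ separately gives $\rho|\xi_i-\xi_j|\le D_{ij}+K\psi(\rho)^2$ for some $K$. With $l_i(x)=\phi_i+\langle\xi_i,x-z_i\rangle$, it follows that
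$$\sup_j l_j\le F:=\inf_i\big(l_i+K\psi(|\cdot-z_i|)^2\big).$$
So the convex envelope $\Phi$ of $F$ is finite, $\Phi(z_i)=\phi_i$, and $\xi_i\in\partial\Phi(z_i)$.

The Hessian of $\psi(|x|)^2$ is $O(G(1/|x|)^2)$. Its second differences with increment $v$ are therefore at most $C\psi(|v|)^2$; for $|x|\le2|v|$ this follows directly from Lemma 2.4(i). This upper bound passes to infima and to convex envelopes. Hence $\Phi$ is differentiable and $D(x+v,x)\le C\psi(|v|)^2$. For $|v'|=|v|$, convexity now gives
$$\langle\nabla\Phi(x+v)-\nabla\Phi(x),v'\rangle\le D(x+v+v',x)\le C\psi(|v|)^2 .\qquad∎$$

**Lemma 2.7** (Maschke, Pick, Berwald; see [12]). *Let $f:\mathbb R^2\to\mathbb R$ be $C^\infty$ with positive definite Hessian. If at every point the cubic form $f'''[v,v,v]$ is the product of $f''[v,v]$ and a linear form, then the graph of $f$ lies in a quadric.*

**Lemma 2.8** ([9]). *If $E$ is uniformly convex, the dual of an ultrapower $E_{\mathcal U}$ is $(E^*)_{\mathcal U}$. An ultrapower of an $L^p$ space is an $L^p$ space.*

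## 3. Main result

**Lemma 3.1.** *Let $\Phi\in\mathcal C_G(E)$, $q\ge2$, and $H=\frac1q\|\cdot\|^q$ on $E^*$. Suppose that*
$$x'=-\nabla H(\xi),\qquad \xi=\nabla\Phi(x). \tag{3.1}$$
*Then $\|\xi(t)\|$ is nonincreasing. Moreover, with $\kappa(t)=t-H(\xi(t))$,*
$$\|\xi(t)-\xi(s)\|\le ChG(1/h)\quad\text{whenever } |\kappa(t)-\kappa(s)|\le h. \tag{3.2}$$

*Proof.* Put $m=\|\xi\|$. For $s<t$, convexity gives
$$\int_s^tm^q=\Phi(x(s))-\Phi(x(t))\le m(s)\int_s^tm^{q-1}.$$
If $m(t)>m(s)$, replacing $s$ by the last point of $[s,t]$ at which $m=m(s)$ contradicts this inequality.

Next, for $s<t$ as in (3.2),
$$D(x(t),x(s))=\int_s^t\langle\xi(s)-\xi,\nabla H(\xi)\rangle\le\int_s^t\big(H(\xi(s))-H(\xi)\big)\le h^2. \tag{3.3}$$
Apply (2.2) with $\rho=h/G(1/h)$ and use (2.1). ∎

**Lemma 3.2.** *Let $\dim E<\infty$ and $\Phi\in\mathcal C_G(E)$, and let $x$ solve (1.1) on $[0,T]$. Suppose that $\xi=\nabla\Phi(x)$ is $C^1$, and that $H=\frac12\|\cdot\|^2$ is smooth with positive definite Hessian near $\xi([0,T])$. Then $K_{T/n}^{\,n}x(0)\to x(T)$.*

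*Proof.* Let $y$ be a solution with $y(0)=x(0)$. Put $\delta=y-x$, $w=\nabla\Phi(y)-\xi$ and $N=\langle H''(\xi)^{-1}\delta,\delta\rangle$. While $\delta$ is small, we have $\delta'=-H''(\xi)w+O(\|w\|^2)$ and $\|w\|\le C\|\delta\|^{1/2}$. By (2.2) with $\rho=C\|\delta\|^{3/2}$,
$$N'\le CN+2\big(\rho\|w\|-\langle w,\delta\rangle\big)\le CN .$$
Thus $y=x$.

Monotonicity of $\nabla\Phi$ gives
$$\|K_\lambda z-z\|/\lambda=\|\nabla\Phi(K_\lambda z)\|\le\|\nabla\Phi(z)\|. \tag{3.4}$$
So the polygons through the iterates are equi-Lipschitz. Their uniform limits solve (1.1), and the Arzelà–Ascoli theorem finishes the proof. ∎

**Theorem 3.3.** *Let $\dim E\ge3$ and let $G$ be admissible. Assume one of the following.*

- *(A) $E$ is regular and not a Hilbert space. Put $\Gamma(R)=G(G(R))$.*
- *(B) $E$ is an $L^p$ space with $1<p<2$, and $G(R^2)\le CG(R)$. Put $\Gamma(R)=G(R)^{2p-2}\,G(G(R))^{2-p}$.*

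*Then the following are equivalent.*

*(i) $\displaystyle\int_1^\infty\frac{dR}{R\,\Gamma(R)}=\infty$.*

*(ii) For every $\Phi\in\mathcal C_G(E)$ and $x_0\in E$, problem (1.1) has at most one solution on each interval $[0,T]$.*

*(iii) For every $\Phi\in\mathcal C_G(E)$, every $t>0$ and every norm convergent sequence $\{x_n\}$, the sequence $\{K_{t/n}^{\,n}x_n\}$ converges in norm.*

*When they hold, (1.1) has a solution on $[0,\infty)$, and it is given by (1.2).*

**Theorem 3.4.** *Let $E$ be an $L^p$ space with $2<p<\infty$ and $\dim E\ge3$. There is a convex $C^\infty$ function $\Phi$ on $E$ with Lipschitz gradient for which (1.1) has two solutions starting at $0$. Moreover, $\{K_{t/n}^{\,n}x_n\}$ diverges for some $t>0$ and some $x_n\to0$.*

We call the setting of Theorem 3.4 case (C). In cases (B) and (C) we put $q=p/(p-1)$. The two theorems are proved together in eight steps.

**Step 1: (i) implies (ii) in case (A).**

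*Proof.* By Lemma 3.1, a solution starting at a zero of $\nabla\Phi$ is constant. It therefore suffices to prove uniqueness for short times when $\xi_0=\nabla\Phi(x_0)\ne0$. Suppose that $x\neq y$ are solutions on $[0,T]$ whose gradients $\xi,\eta$ stay within $\|\xi_0\|/2$ of $\xi_0$. Put $\delta=y-x$ and $w=\eta-\xi$.

For large $j$, let $R=R_j=\exp(2^j)$. Let $t_j$ be the first time at which $\|\delta\|=R^{-1/4}$, and let $s_j$ be the last earlier time at which $\|\delta\|=R^{-1/2}$. The intervals $I_j=[s_j,t_j]$ do not overlap, so the increments $\Delta_j$ of $\kappa$ over them are summable. We shall prove that
$$2^j\le C\,\Gamma(R_j)\,\Delta_j\qquad\text{for large } j. \tag{3.5}$$
This contradicts (i), because the part of the integral over $[R_j,R_{j+1}]$ is at most $2^j/\Gamma(R_j)$.

Write $X=G(R)$ and $g=G(X)$. Both are $R^{o(1)}$. On $I_j$ we have $\|w\|\le R^{-1/5}$, and (2.2) gives
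$$\rho\|w\|-\langle w,\delta\rangle\le C\rho^2X^2\qquad(\rho\ge1/R). \tag{3.6}$$

Take $h=1/(Xg)$. Cut $I_j$ into at most $1+\Delta_j/h$ pieces, on each of which $\kappa$ increases by at most $h$. Let $\xi_k$ be the value of $\xi$ at the start of the $k$-th piece. By (3.2) and (2.1), both $\xi$ and $\eta$ stay within $C/X$ of $\xi_k$ on that piece.

Put $M=H''(\xi_k)$ and $|\delta|_k^2=\langle M^{-1}\delta,\delta\rangle$. Then $\delta'=-Mw+O(\|w\|/X)$, and (3.6) with $\rho=C\|\delta\|/X$ yields
$$\tfrac12\big(|\delta|_k^2\big)'\le-\langle w,\delta\rangle+C\|\delta\|\,\|w\|/X\le C|\delta|_k^2 .$$
Consecutive norms $|\cdot|_k$ differ by a factor of at most $1+C/X$, and all of them are uniformly equivalent to $\|\cdot\|$. Since $\log\|\delta\|$ increases by $2^{j-2}$ on $I_j$,
$$2^{j-2}\le C+C\Delta_j+\frac CX(1+Xg\Delta_j).$$
This gives (3.5). ∎

**Step 2: (i) implies (ii) in case (B).**

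*Proof.* Here $J^{-1}$ is Lipschitz, so Picard's theorem covers bounded $G$. Assume that $G$ is unbounded.

Since $J^{-1}\xi=\|\xi\|^{2-q}|\xi|^{q-2}\xi$, a change of time turns (1.1) into (3.1) with $H=\frac1q\|\cdot\|_q^q$, as long as $\xi\ne0$. The original time can be recovered from the new curve. So we work with (3.1), keep the notation of Step 1, and prove (3.5). Put
$$a=(g/X^2)^{p-1},\qquad \epsilon=a^{q-2},\qquad \vartheta=a^{\max(q-4,0)/2},\qquad h=\vartheta a/g .$$
For large $j$ we have $a\le1$ and $\Gamma(R)=g/a=\epsilon X^2$. Also $1/h\le X^C$, so that $G(1/h)\le Cg$. Cut $I_j$ as before with this $h$. On the $k$-th piece, the function $b=|\xi-\xi_k|+|w|$ satisfies $\|b\|_q\le C\vartheta a$.

Let $m_k=(q-1)|\xi_k|^{q-2}$. Let $|\cdot|_k$ be the norm on $L^p$ dual to the uniformly convex norm
$$|\zeta|_{k,*}=\Big(\int m_k\zeta^2+\epsilon\|\zeta\|_q^2\Big)^{1/2}.$$
Then $c\|\cdot\|_p\le|\cdot|_k\le\epsilon^{-1/2}\|\cdot\|_p$. The gradient $\zeta$ of $\frac12|\cdot|_k^2$ at $\delta$ satisfies
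$$\delta=m_k\zeta+\epsilon J^{-1}\zeta,\qquad |\zeta|_{k,*}=|\delta|_k .$$

We have $\delta'=-\bar mw$, where $\bar m=(q-1)\int_0^1|\xi+sw|^{q-2}ds$. The function $d=|\sqrt{\bar m}-\sqrt{m_k}|$ is at most $Cb^{(q-2)/2}$ if $q\le4$, and at most $Cb(|\xi_k|+b)^{(q-4)/2}$ if $q>4$. In both cases $\|d\|_{2q/(q-2)}\le C\sqrt\epsilon$. Since $|\bar m-m_k|\le2d\sqrt{m_k}+d^2$, Hölder's inequality gives
$$\|(\bar m-m_k)\zeta\|_p\le C\sqrt\epsilon\,\|\sqrt{m_k}\,\zeta\|_2+C\epsilon\|\zeta\|_q\le C\sqrt\epsilon\,|\delta|_k .$$
By (3.6) with $\rho=C\sqrt\epsilon\,|\delta|_k$,
$$\tfrac12\big(|\delta|_k^2\big)'=-\langle w,\delta\rangle+\langle w,(m_k-\bar m)\zeta+\epsilon J^{-1}\zeta\rangle\le C\,\Gamma(R)\,|\delta|_k^2 .$$

At the end of the piece,
$$|m_{k+1}-m_k|\le C\vartheta\big(\min(m_k,m_{k+1})+(b/\vartheta)^{q-2}\big).$$
This is immediate when $\vartheta=1$, and follows from the mean value theorem when $q>4$. Moreover $\int(b/\vartheta)^{q-2}\zeta^2\le C\epsilon\|\zeta\|_q^2$ for every $\zeta\in L^q$. So consecutive norms differ by a factor of at most $1+C\vartheta$. There are at most $1+\Gamma(R)\Delta_j/\vartheta$ pieces, and therefore
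$$2^{j-2}\le C+\tfrac12\log(1/\epsilon)+C\,\Gamma(R)\Delta_j .$$
As $\log(1/\epsilon)=O(\log X)=o(2^j)$, (3.5) follows. ∎

**Step 3: (i) implies existence, (1.2) and (iii).**

*Proof.* The field $V=J^{-1}\nabla\Phi$ is uniformly continuous. Let $z_n:[0,T]\to E$ be uniformly bounded polygonal curves such that
$$z_n(0)\to x_0,\qquad \operatorname{ess\,sup}\|z_n'+V(z_n)\|\to0. \tag{3.7}$$
We claim that they converge uniformly. The limit then solves (1.1).

Otherwise there are two subsequences whose corresponding terms stay a fixed uniform distance apart. Being equi-Lipschitz, they define two distinct curves with the same initial point in an ultrapower $E_{\mathcal U}$. The function $(v_n)_{\mathcal U}\mapsto\lim_{\mathcal U}\Phi(v_n)$ belongs to $\mathcal C_G(E_{\mathcal U})$. By Lemma 2.8, its gradient and $J^{-1}$ act coordinatewise. By (3.7) and the uniform continuity of $V$, both curves solve (1.1) in $E_{\mathcal U}$.

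In case (B) this contradicts Step 2. In case (A), Step 1 used only the two-sided bounds and the Lipschitz bound for $H''$. These pass to the ultrapower through Taylor's formula, so we again have a contradiction.

By (3.4), the polygons through the iterates in (1.2) are bounded and satisfy (3.7). ∎

From now on, assume that (i) fails in case (A) or (B), or that we are in case (C). In the first two cases $G$ is unbounded, and we take it as in Lemma 2.4(ii).

**Step 4: Construction of an oscillating gradient.**

*Proof.* We choose a three-dimensional subspace $Y\subset E^*$ and work in $Y^*$ until Step 8. Identify $Y$ and $Y^*$ with $\mathbb R^3$ by dual bases. For $u\in\mathbb R^2$ and $\theta\in\mathbb R$, put
$$f(u)=\|(u,1)\|_Y,\qquad \tau=(\cos\theta,\sin\theta),\qquad \nu=(-\sin\theta,\cos\theta),$$
$$B=f''(u),\qquad \alpha=B\tau\cdot\tau,\qquad P(u,\theta)=f'''(u)[\tau,\tau,\tau]/\alpha .$$

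In case (A), take $Y$ non-Euclidean. For some basis and some $U\in\mathbb R^2$, the function $P_0=P(U,\cdot)$ is not linear in $\tau$. To see this, note that the projective map $(u,z)\mapsto(u,1)/z$ sends the graph of $f$ onto a hemisphere of the unit sphere of $Y$. If $P(u,\cdot)$ were always linear, Lemma 2.7 would put every open hemisphere in a quadric. A positively curved piece determines its quadric, so the sphere would be an ellipsoid and $Y$ would be Euclidean.

In cases (B) and (C), take $Y=\ell_3^q$, spanned by three disjointly supported functions. Put $U=(1,1)$ and $P_0=(q-2)(\cos^3\theta+\sin^3\theta)$. For $v$ near $U$, the function $a^{-q}(f(av)-1)$ is smooth in $(a^q,v)$ and equals $(v_1^q+v_2^q)/q$ at $a=0$.

In every case $P_0(\theta+\pi)=-P_0(\theta)$ and $P_0$ is not a first harmonic. Hence there are $n\ge3$ and $\theta_*$ with
$$\int_0^{2\pi}P_0(\theta)\cos(n\theta-\theta_*)\,d\theta>0. \tag{3.8}$$

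Let $\sigma$ range over $(-\infty,\sigma_0]$. In cases (A) and (B), put $X=G(e^{-\sigma})$ and $g=G(X)$. Define the following functions of $\sigma$.

| Case | $\Gamma$ | $a$ | $\gamma$ | $\mu$ |
|---|---|---|---|---|
| (A) | $g$ | $1$ | $\sqrt g/X$ | $1$ |
| (B) | $g/a$ | $(g/X^2)^{p-1}$ | $\gamma_0$ | $a^{q-2}$ |
| (C) | $\sigma^2$ | $\exp(-\sqrt{-\sigma})$ | $\gamma_0$ | $a^{q-2}$ |

We shall choose $\gamma_0$ small, a constant $\Lambda$ large, and then $-\sigma_0$ large. The logarithms of the four functions are $o(|\sigma|)$ and have bounded derivatives of all orders. By the choice of $U$ and $P_0$, if $u=a(U+O(\gamma))$, then
$$B\asymp\mu I,\qquad aP(u,\theta)=P_0(\theta)+O(\gamma)+o(1)\quad(\sigma\to-\infty). \tag{3.9}$$

Define the time $t$ and the angle $\theta$ by
$$t=\int_{-\infty}^\sigma\frac{d\sigma}{\Gamma},\qquad \frac{d\theta}{d\sigma}=\frac\Lambda\gamma .$$
The integral converges; in cases (A) and (B), this is exactly the failure of (i). So $t$ ranges over an interval $(0,t_0]$. Primes on functions of time denote $t$-derivatives, and we put $\Omega=\theta'=\Lambda\Gamma/\gamma$. Set
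$$\varphi=a\,U\cdot\nu+\frac{a\gamma}{n^2-1}\cos(n\theta-\theta_*),\qquad u=\varphi\,\nu-\varphi_\theta\,\tau,$$
where subscripts denote total derivatives in $\theta$. The first two $\theta$-derivatives of $a$ and of $a\gamma$ are $O(a\gamma/\Lambda)$. Since $\tau_\theta=\nu$ and $\nu_\theta=-\tau$, we obtain
$$u=a(U+O(\gamma)),\qquad u_\theta=S\tau,\qquad S=-\varphi-\varphi_{\theta\theta}=a\gamma\big(\cos(n\theta-\theta_*)+O(1/\Lambda)\big). \tag{3.10}$$
The implied constants do not depend on $\gamma_0$ or $\Lambda$.

Over one full turn of $\theta$, the function $\gamma$ changes by a factor $1+O(1/\Lambda)$. By (3.8)–(3.10), each turn satisfies
$$\int SP\,d\theta\ge c\int\gamma\,d\theta=c\Lambda\int d\sigma,$$
with $c$ independent of $\Lambda$. Fix $\Lambda$ so that also $c\Lambda\ge6$. Then the primitive $W=\int_{\theta(\sigma_0)}^\theta SP\,d\theta$ satisfies
$$W\le6\sigma+C. \tag{3.11}$$

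Finally, with $H=\frac12\|\cdot\|_Y^2$, put
$$\xi=\sqrt{2(1-t)}\,\frac{(u,1)}{f(u)},\qquad x(t)=-\int_0^tJ^{-1}\xi,\qquad \phi(t)=t^2-2t .$$
Then $H(\xi)=1-t$ and $\phi'=\langle\xi,x'\rangle$. ∎

**Step 5: Construction of a second curve.**

*Proof.* Put $r=\alpha^{-1/2}e^{W/2-\sigma}$. By (3.11), we have $r\le e^{3\sigma/2}$ after decreasing $t_0$. Since $(\log\alpha)_\theta=SP+2B\tau\cdot\nu/\alpha$,
$$\frac{r'}r=-\Gamma-\Omega\,\frac{B\tau\cdot\nu}\alpha,\qquad (r\nu)'=-r\Big(\Gamma\nu+\frac\Omega\alpha B\tau\Big). \tag{3.12}$$

For $z\in\mathbb R^2$ let $\iota z=(z,-u\cdot z)$, and define
$$\delta=\iota(r\nu),\qquad y=x+\delta .$$
As $u'\cdot\nu=0$, we have $\delta'=\iota((r\nu)')$. Consequently
$$\langle\xi,\delta\rangle=\langle\xi,\delta'\rangle=\langle\xi',\delta\rangle=0. \tag{3.13}$$

Call a function of $t$ *moderate* if it and each of its derivatives are $O(e^{\varepsilon|\sigma|})$ for every $\varepsilon>0$. Write $\tilde O(r^k)$ for $r^k$ times a moderate function. The entries of the table and their reciprocals are moderate. So are $u$, $\xi$, $x'$, $B^{-1}$, $r'/r$ and $\delta/r$.

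The derivatives of $J$ along the segment $[x',y']$ are also moderate. This is clear in case (A). In the other cases, every coordinate on that segment has absolute value at least $ca^{q-1}$.

Put
$$\zeta=\frac rf\Big(\Gamma B^{-1}\nu+\frac\Omega\alpha\tau\Big),\qquad \tilde\zeta=(\zeta,0)-\frac{\nabla f\cdot\zeta}f\,(u,1).$$
Differentiating $\nabla H(u,1)=f\cdot(\nabla f,\ f-u\cdot\nabla f)$ and using homogeneity gives $H''(\xi)\tilde\zeta=\iota(fB\zeta)$. By (3.12), this equals $-\delta'$. Taylor's formula and (3.13) now yield
$$-Jy'=\xi+\tilde\zeta+\tilde O(r^2),\qquad \|y'\|^2=\|\xi\|^2+\tilde O(r^2).$$

Define
$$\beta=-\langle Jy',\delta\rangle,\qquad \chi=\frac{\|\xi\|^2-\beta'/2}{\|y'\|^2},\qquad \eta=-\chi Jy',\qquad w=\eta-\xi .$$
Then $\beta=r\,\zeta\cdot\nu+\tilde O(r^3)$, and
$$\beta\asymp\frac{\Gamma r^2}\mu,\qquad \chi=1+\tilde O(r^2),\qquad w=\tilde\zeta+\tilde O(r^2),\qquad \langle w,\delta\rangle=\chi\beta. \tag{3.14}$$
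By the definition of $\chi$, we also have $(\phi+\beta/2)'=\langle\eta,y'\rangle$.

We seek a convex function $\Phi$ such that, for small $t>0$,
$$\Phi(x)=\phi,\quad \nabla\Phi(x)=\xi,\qquad \Phi(y)=\phi+\beta/2,\quad \nabla\Phi(y)=\eta. \tag{3.15}$$
For such a function, $x$ solves (1.1), and so does $y$ in the time variable $\int_0^t\chi^{-1}$. Both curves start at $0$. ∎

**Step 6: In cases (A) and (B), some $\Phi\in\mathcal C_G$ satisfies (3.15).**

*Proof.* The table gives $a\Gamma=g\le CG(\Omega)$. In case (B) this uses $\Omega\ge X^{2p-2}$ and $G(R^2)\le CG(R)$. By (3.10),
$$|u'|\le CG(\Omega),\qquad |u-u(0+)|\le Ca\gamma\le C\psi(1/\Omega).$$
Consider a time interval of length $h$. Use the second bound at the first and last points where $\Omega\ge1/h$, if there are any. Use the first bound outside the subinterval between those points. This gives
$$|\xi(t)-\xi(s)|\le C\psi(|t-s|). \tag{3.16}$$

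Below, $o(1)$ is uniform in $s,t\in(0,t_0]$ as $t_0\to0$. Since $w'=\tilde O(r)$, the function $w$ has Lipschitz constant $o(1)$. So (3.16) holds for $\eta$ too.

The table also gives $\Omega^2/(\mu\Gamma)\asymp X^2$ and $\Gamma/\mu\ge1$. By (3.14) and $\sqrt\beta\le e^\sigma$,
$$|w|\le C\,\Omega r/\mu\le CX\sqrt\beta\le C\psi(\sqrt\beta),\qquad r^2\le C\beta. \tag{3.17}$$

We next show that
$$\langle\xi(s),\delta(t)\rangle=o(1)\,(t-s)^2. \tag{3.18}$$
This is clear if $|t-s|\ge r(t)^{1/3}$. Otherwise, use that $|r'/r|$ and $|\xi''|$ are at most $r^{-1/10}$. The first bound makes $r^{1/10}$ a 1-Lipschitz function, so $|\xi''|\le2r(t)^{-1/10}$ between $s$ and $t$. Taylor's formula at $t$ and (3.13) then give (3.18).

Let $D$ denote the quantities $D_{ij}$ of Lemma 2.6 for the data (3.15). The identity in (3.3) holds for these data. Since $\nabla H$ is Lipschitz and $\psi(h)^2=o(h)$, its integrand at time $t'$ is $(1+o(1))(t'-s)$. Therefore
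$$D(x(t),x(s))=\big(\tfrac12+o(1)\big)(t-s)^2 .$$
Using (3.13) and (3.14), the other three quantities are
$$D(y(t),y(s))=D(x(t),x(s))-\langle\xi(s),\delta(t)\rangle+\int_s^t\langle w-w(s),y'\rangle,$$
$$D(y(t),x(s))=D(x(t),x(s))-\langle\xi(s),\delta(t)\rangle+\tfrac12\beta(t),$$
$$D(x(t),y(s))=D(y(t),y(s))+\langle\xi(s)+w(s)-w(t),\delta(t)\rangle+\big(\chi(t)-\tfrac12\big)\beta(t).$$
The integral is $o(1)(t-s)^2$. By (3.17), the term $\langle w(s)-w(t),\delta(t)\rangle$ is $o(1)\big((t-s)^2+\beta(t)\big)$.

Hence, for small $t_0$, two points on the same curve satisfy $D\ge\frac14(t-s)^2$. Two points on different curves satisfy $D\ge\frac14\big((t-s)^2+\beta(t)\big)$. Together with (3.16) and (3.17), these are the hypotheses of Lemma 2.6, which provides $\Phi$. Since $D>0$ for points on different curves, the curves are disjoint for positive times. ∎

**Step 7: In case (C), a convex $C^\infty$ function with Lipschitz gradient satisfies (3.15).**

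*Proof.* Now $t=1/|\sigma|$, $a=e^{-1/\sqrt t}$ and $q<2$. Put
$$\epsilon=\Gamma/\mu=a^{2-q}t^{-2},\qquad b=(\chi-1)\beta/r^3=\tilde O(r).$$
For a constant $K$, define a symmetric $2\times2$ matrix $Q(t)$ by
$$Q\nu=r^{-1}\iota^*w-3br\nu=\zeta/r+\tilde O(r),\qquad Q\tau\cdot\tau=K\epsilon .$$
Then $Q\nu\cdot\nu\asymp\epsilon$ and $|Q\nu\cdot\tau|\le C\epsilon$. So $Q\asymp\epsilon I$ if $K$ is large.

By the formulas of Steps 4 and 5, each derivative of $u/a$, $Q/\epsilon$ and $\nu$ is bounded by a power of $1/t$. Thus $u$, $u_1^{q-1}$, $u_2^{q-1}$, $Q$ and $b\,\nu^{\otimes3}$ vanish to infinite order at $t=0$. Extend them by zero to $t\le0$, and extend $\xi$, $x$ and $\phi$ by their defining formulas.

The map $\Theta(z,t)=x(t)+\iota z$ is a $C^\infty$ diffeomorphism near the origin. Define
$$\Phi(\Theta(z,t))=\phi(t)+\tfrac12Qz\cdot z+b\,(\nu\cdot z)^3 .$$
The two curves are $z=0$ and $z=r\nu$, so they are disjoint for $t>0$. By the choice of $Q$ and $b$, the values and $z$-derivatives of $\Phi\circ\Theta$ on them are those required by (3.15). The remaining component of the gradient is then correct, because $\phi'=\langle\xi,x'\rangle$ and $(\phi+\beta/2)'=\langle\eta,y'\rangle$.

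To check convexity, use
$$\Phi''[\partial_i\Theta,\partial_j\Theta]=\partial_{ij}(\Phi\circ\Theta)-\langle\nabla\Phi,\partial_{ij}\Theta\rangle .$$
The $tt$ entry equals $1$ at the origin. For $t\le0$, all other entries vanish. For $t>0$, the $zz$ block is $Q+O(|b|)\ge c\epsilon I$. The $zt$ entries are $O((\epsilon+a)t^{-C})$, and their squares are $o(\epsilon)$. So $\Phi$ is convex on a ball around $0$.

Multiply $\Phi$ by a cutoff supported in that ball and equal to $1$ near $0$. Take a smooth convex function with bounded Hessian that vanishes near $0$ and is strongly convex wherever the cutoff differs from $1$. Adding a large multiple of it gives the required function. ∎

**Step 8: Conclusion.**

*Proof.* Steps 6 and 7 give two solutions $x,\tilde y$ of (1.1) in $Y^*$ starting at $0$. They satisfy $x(T)\ne\tilde y(T)$ for small $T>0$.

For small $s>0$, Lemma 3.2 applies to both curves on $[s,s+T]$, with $G\equiv2$ in case (C). Hence
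$$K_{T/n}^{\,n}x(s)\to x(s+T),\qquad K_{T/n}^{\,n}\tilde y(s)\to\tilde y(s+T).$$
Let $s_n\to0$ slowly enough. Take $z_n=x(s_n)$ for even $n$ and $z_n=\tilde y(s_n)$ for odd $n$. Then $z_n\to0$, while $\{K_{T/n}^{\,n}z_n\}$ has the two cluster points $x(T)$ and $\tilde y(T)$.

Let $\mathcal R:E\to Y^*$ be the quotient map given by restriction to $Y$. The function $\Phi\circ\mathcal R$ has the same regularity as $\Phi$, and its gradient takes values in $Y$. For $\xi\in Y$ we have $\mathcal RJ_E^{-1}\xi=J_{Y^*}^{-1}\xi$. So each solution in $Y^*$ lifts to the solution $-\int_0^tJ_E^{-1}\xi$ in $E$, and $\mathcal R$ intertwines the two metric resolvents. Lifting $z_n$ to points of the same norm shows that (ii) and (iii) both fail. This proves Theorems 3.3 and 3.4. ∎

In the corollaries, moduli are specified for small $r$.

**Corollary 3.5.** *Let $E$ be regular, not a Hilbert space, and of dimension at least three. Let $\ell$ be an increasing $C^1$ function with $\ell(\ell(R))=\log R$ for large $R$ (see [10]). Then (ii) and (iii) hold for the moduli*
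$$r\exp\big((\log\log\tfrac1r)^k\big)\quad(k\ge1)\qquad\text{and}\qquad r\,\ell(1/r)^2 .$$
*For $0<\varepsilon\le\frac12$, they fail for the moduli*
$$r\,\ell(1/r)^{2+\varepsilon}\qquad\text{and}\qquad r\exp\big((\log\tfrac1r)^\varepsilon\big).$$

*Proof.* Condition (i) is checked by substitution. Only the admissibility of $\ell$ needs comment. For large $s$ we have $\ell(s)<s$ and $\ell(e^s)=e^{\ell(s)}$. Repeated use of this identity, starting from a compact interval, gives $\ell(R)\le\sqrt R$ for large $R$. It then gives
$$\ell'(R)=\ell'(\log R)\,\ell(R)/R\le CR^{-1/2}.$$
With $s=\log R$, the difference $\log\ell(R\ell(R))-\log\ell(R)=\ell(s+\ell(s))-\ell(s)$ is therefore bounded. So $\ell$ and its powers satisfy (2.1). ∎

**Corollary 3.6.** *Let $E$ be an $L^p$ space with $1<p<2$ and $\dim E\ge3$, and let $k\ge0$. For the modulus $r\log^k(1/r)$, properties (ii) and (iii) hold if $k<1/(p-1)$ and fail if $k>1/(p-1)$. For $k=1/(p-1)$, they hold exactly when $p\ge4/3$.*

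*Proof.* Here $\Gamma(R)\asymp(\log R)^{k(p-1)}(\log\log R)^{k(2-p)/2}$. ∎

**Remark 3.7.** We make no claim about dimension two, about other norms, or about monotone operators that are not gradients. Our counterexamples to (1.2) use starting points $x_n\to0$. We have not decided whether they can be modified so that $x_n$ is constant.

## 4. Applications

**Split convex minimization.** Let $E_1,E_2$ be Banach spaces and let $A:E_1\to E_2$ be bounded and linear. Given convex functions $\Phi_1$ on $E_1$ and $\Phi_2$ on $E_2$, the problem is to find
$$x^*\in\operatorname{argmin}\Phi_1\quad\text{such that}\quad Ax^*\in\operatorname{argmin}\Phi_2. \tag{4.1}$$
For a partition of $[0,T]$ with steps $\lambda_k$, consider the forward-backward scheme
$$x_{k+1}=\operatorname*{argmin}_{x\in E_1}\Big\{\Phi_1(x)+\langle A^*\nabla\Phi_2(Ax_k),x\rangle+\frac1{2\lambda_k}\|x-x_k\|^2\Big\}. \tag{4.2}$$

**Theorem 4.1.** *Let $E_1$ and $G$ satisfy the hypotheses and condition (i) of Theorem 3.3. Let $\Phi_i\in\mathcal C_G(E_i)$ for $i=1,2$, and put $\Phi=\Phi_1+\Phi_2\circ A$. As the mesh tends to zero and the starting point tends to $x_0$, the polygons of (4.2) converge in norm, uniformly on $[0,T]$, to the unique solution $x$ of (1.1). If (4.1) is solvable, then*
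$$\Phi_1(x(t))\to\min\Phi_1,\qquad \Phi_2(Ax(t))\to\min\Phi_2\qquad(t\to\infty).$$

*Proof.* We have $\Phi\in\mathcal C_G(E_1)$, and
$$x_{k+1}-x_k=-\lambda_kJ^{-1}\big(\nabla\Phi_1(x_{k+1})+A^*\nabla\Phi_2(Ax_k)\big).$$
Monotonicity of $\nabla\Phi_1$ gives
$$\|x_{k+1}-x_k\|\le\lambda_k\|\nabla\Phi(x_k)\|\le C\lambda_k(1+\|x_k\|).$$
So the polygons are bounded and satisfy (3.7), and Step 3 applies.

If $x^*$ solves (4.1), then $\int_0^\infty\|\xi\|^2\le\Phi(x_0)-\Phi(x^*)$. Hence $\|x(t)-x^*\|=O(t^{1/2})$, and $\|\xi(t)\|=o(t^{-1/2})$ by Lemma 3.1. Thus
$$\Phi(x(t))-\Phi(x^*)\le\|\xi(t)\|\,\|x(t)-x^*\|\to0 .$$
The left side is the sum of the two nonnegative optimality gaps, so both tend to zero. ∎

Taking $\Phi_2=0$ in Theorem 4.1 shows that condition (i) is also necessary for its first assertion.
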